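# The estimates that feedforward social networks can produce

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider layered networks of Bayesian agents who know the network and pass on only their estimates. The $n$ agents in the first layer make independent Gaussian measurements of unit variance, and each has a path to a final agent. We ask which weighted sums of the measurements can be the final estimate. For $n\ge 12$, we show that every choice of rational weights with sum one and variance at most $1/3$ is produced exactly by some network, whose depth depends on the weights. This threshold is within $1/96$ of the best possible, since for $n\ge4$ no network of any depth has final variance above $11/32$. In particular, weights can be negative, and the worst-case amplification of first-layer biases lies between $\sqrt{(n-4)/3}$ and $\sqrt{11n/32}$ for $n\ge12$. Four layers suffice for rational weights of variance at most $10^{-3}$ if extra first-layer agents with final weight zero are allowed. Three layers do not.

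## 1. Introduction

Most opinions reach us after many people have combined and repeated them. How much does each original observation count in what we finally hear? If everyone along the way reasons correctly, must the result be a sensible average?

When agents average their neighbors' opinions, every opinion is a convex combination of the initial ones (DeGroot, 1974). Bayesian agents behave differently. With Gaussian signals and repeated exchanges on a connected undirected graph, they reach the best possible estimate (Mossel et al., 2010). When information flows in one direction, they may have to subtract one neighbor's opinion from the others to correct for a shared source (Eyster and Rabin, 2014), and full correction may be impossible.

Stolarczyk et al. (2016) studied this loss in feedforward networks. They traced it to a subgraph, the W-motif, and identified a worst three-layer network, whose final variance tends to $1/4$ as the number of measurements grows. The same limit arises for star networks of forecasters (Fernandes, 2024). Dasaratha and He (2019) quantified the loss in networks where every agent has a signal. For linear prediction from correlated features, Kearns et al. (2025) related the loss to depth, and Bateni et al. (2026) showed that agents with two parents each can be arranged to reach the optimal predictor exactly.

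These results concern the accuracy of an estimate, or the attainability of the best one. Here we study the whole set of attainable estimates in the model of Stolarczyk et al., with unit variances. The final weights must be rational and sum to one. We show that, with at least twelve measurements, there is no further restriction on estimates that are at least as accurate as the mean of three measurements. We also show that the number three cannot be lowered below $32/11$.

As an example, take ten measurements $x_1,\dots,x_{10}$. Let nine second-layer agents observe the sets $\{1,j\}$ for $3\le j\le9$, $\{2,3\}$, and $\{1,2,10\}$. An agent who hears all nine makes the estimate
$$
\hat s=\tfrac1{81}\bigl(20x_1+20x_2+6(x_3+\dots+x_9)-x_{10}\bigr).
$$
Indeed, this is an affine combination of the nine averages and has covariance $13/81$ with each of them. Raising $x_{10}$ therefore lowers the final estimate. The preprint of Stolarczyk et al. states that all estimates are convex combinations of the measurements, and deduces that the final bias is bounded by the largest individual bias. The example shows that these two statements fail. We determine how badly the second fails, up to a factor that is asymptotically less than $1.02$.

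## 2. The Model

The first layer consists of $n$ agents, called **sources**. Source $i$ measures $x_i\sim\mathcal N(s,1)$, independently of the others. Every later agent hears the estimates of at least one agent in the preceding layer. It knows the network, has a flat prior on $s$, and reports its posterior mean. The last layer holds a single final agent. Every other agent communicates with at least one agent in the next layer, so every source has a path to the final agent.

**Weight vectors.** Each posterior mean is the minimum-variance unbiased linear combination of the agent's inputs (Stolarczyk et al., 2016, Section 2). Thus each estimate is $v\cdot\mathbf x$ for a weight vector $v$ in
$$
A_n=\{v\in\mathbb R^n: v_1+\dots+v_n=1\},
$$
and has variance $|v|^2$. Source $i$ has weight vector $e_i$. The weight vector of any other agent is *the point of least norm in the affine hull of its inputs*. Hence all weights are rational, and variance cannot increase along an edge. We pad vectors with zeros when needed.

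**Agents with two inputs.** Write $u*v$ for the point of least norm on the line through $u$ and $v$, with $u*u=u$. For $u\ne v$ and any real $c$,
$$
|u*v|^2-c=\frac{(|u|^2-c)(|v|^2-c)-(\langle u,v\rangle-c)^2}{|u-v|^2}. \tag{2.1}
$$
Within the space under discussion, let $H_g=\{v:\langle v-g,g\rangle=0\}$. If a line in $H_g$ passes through $g$, then $g=u*v$ for any two distinct points $u,v$ of that line.

Let $S_n$ be the smallest set that contains $e_1,\dots,e_n$ and is closed under $*$. It is invariant under permutations of the coordinates. An agent with one input repeats it, so such agents can copy and delay estimates. Any $*$-expression that involves every $e_i$ is therefore computed by a network with all in-degrees and out-degrees at most two.

**Substitution.** We will often use the rule
$$
v\in S_k,\ w\in S_m\quad\Longrightarrow\quad(v_1,\dots,v_{k-1},v_kw)\in S_{k+m-1}. \tag{2.2}
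$$
To see this, note that the right side is an affine function of $w$ with squared norm $\text{const}+v_k^2|w|^2$. This function therefore commutes with $*$, and it sends each $e_j$ to a relabeled copy of $v$.

**Examples.** Substituting $M=e_1*e_2=\frac12(1,1)$ into itself gives
$$
T=\tfrac14(2,1,1),\qquad G=\tfrac18(4,2,1,1),
$$
and in general $G_m=(\frac12,\frac14,\dots,2^{1-m},2^{1-m})\in S_m$, of variance $\frac13+\frac23\,4^{1-m}$. We set $G_1=(1)$. The vector $T$ is the output of the basic W-motif. We also need
$$
U=T*e_2=\tfrac1{14}(6,5,3),\qquad Y=G*U=\tfrac1{84}(40,24,13,7).
$$
The variances of $T,U,G,Y$ are $\frac38,\frac5{14},\frac{11}{32},\frac{19}{56}$, respectively.

## 3. Results

### 3.1. Attainable Estimates

**Theorem 1.** *There is a constant $\delta>0$ with the following property. Let $\alpha\in A_n$ have rational entries, and suppose that one of these conditions holds:*

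1. *$n=4$ and $|\alpha|^2\le\frac14+\delta$;*
2. *$n\ge5$ and $|\alpha|^2\le\frac3{10}$;*
3. *$n\ge12$ and $|\alpha|^2\le\frac13$.*

*Then some network with exactly $n$ sources, and all in-degrees and out-degrees at most two, has final estimate $\alpha\cdot\mathbf x$.*

For instance, a network can connect a million sources to the final agent and still deliver exactly $(x_1+x_2+x_3)/3$. The depth must depend on $\alpha$, since only finitely many weight vectors occur for a given $n$ and a given number of layers.

**Definition.** A rational affine subspace $F\subseteq A_n$ is **filled to $c$** if $S_n$ contains every rational $v\in F$ with $|v|^2<c$.

The theorem rests on two propositions. The first starts the construction, and the second adds one dimension at a time.

**Proposition 1.** *The space $A_4$ is filled to some $c>1/4$.*

**Proposition 2.** *Let $F\subset A_n$ be filled to $c$, let $p\in S_n\setminus F$, and let $F'$ be the affine hull of $F\cup\{p\}$. Suppose that $\dim F'\ge5$ or $F'=A_5$. Then $F'$ is filled to $|u*p|^2$ for every $u\in F$ with $|u|^2<c$.*

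The proofs are in Appendices A and B. The difficulty is that every agent who changes an estimate moves it closer to the ideal one. Arbitrarily complicated weights must therefore be built with a bounded total decrease in variance. Proposition 1 does this by introducing new denominators at a summable cost.

*Proof of Theorem 1.* We first show that in each case $A_n$ is filled to a level strictly above the stated bound. For $n=4$ this is Proposition 1.

Let $n\ge5$, and assume inductively that $A_{n-1}$ is filled to some $c>1/4$. Substitution into $M$ shows that $F=\{v\in A_n:v_1=\frac12\}$ is filled to $\frac14+\frac c4>\frac5{16}$. The point $u=\frac18(4,1,1,1,1)\in F$ has $|u|^2=\frac5{16}$ and $\langle u,U\rangle=\frac27$. By Proposition 2 and Eq. (2.1), $A_n$ is filled to
$$
|u*U|^2=\tfrac{47}{154}>\tfrac3{10}.
$$

Now let $n\ge12$, and call the first three coordinates of a vector its *head*. Let $F_0$ consist of the points of $A_n$ with the same head as $Y$. It has dimension $n-4\geq 8$. By substitution into $Y$ and the previous paragraph, it is filled to $(2345+49\cdot\frac3{10})/7056$, which exceeds $2358/7056$. Define $F_{j+1}$ as the affine hull of $F_j\cup\{p_j\}$, using the following vectors.

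| $j$ | $p_j$ | $u_j$ |
|---|---|---|
| 0 | $\frac18(4,2,1,1)$ | $\frac1{84}(40,24,13,3,1,1,1,1)$ |
| 1 | $\frac1{28}(14,6,5,3)$ | $\frac1{144}(72,36,18,10,1,1,1,1,1,1,1,1)$ |
| 2 | $\frac1{28}(14,5,6,3)$ | $\frac1{54}(27,12,9,4,1,1)$ |

Here $p_0=G$, while $p_1$ and $p_2$ come from substituting permutations of $U$ into $M$. All three lie in $S_n$ and have variance above $1/3$.

The heads of the points of $F_1$ form the line through the heads of $Y$ and $G$. The head of $p_1$ is not on this line, and
$$
F_2=\{v\in A_n:7v_1+3v_2+2v_3=\tfrac92\}.
$$
Since $p_2\notin F_2$, we have $F_3=A_n$. Direct calculation gives
$$
u_j\in F_j,\qquad\langle u_j,p_j\rangle=\tfrac13,\qquad|u_0|^2=\tfrac{2358}{7056}>\tfrac13,\qquad|u_1|^2=|u_2|^2=\tfrac13.
$$

Eq. (2.1) with $c=1/3$ gives $|u_0*p_0|^2>1/3$, so Proposition 2 shows that $F_1$ is filled to some $c_1>1/3$. Move $u_1$ within $F_1$, orthogonally to $p_1$, until its squared norm lies in $(\frac13,c_1)$. The same argument then shows that $F_2$ is filled to some $c_2>1/3$. Repeating it with $u_2$ and $p_2$ shows that $A_n$ is filled to a level above $1/3$.

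It remains to connect every source when $\alpha$ has zero entries. For $\beta\in A_n$, the subspace $H_\beta\subseteq A_n$ has dimension at least $n-2$, and $\beta$ is its point of least norm. So it lies in a coordinate hyperplane for at most $n$ exceptional points $\beta$. Choose a nonexceptional rational $\beta\in H_\alpha$ near $\alpha$. Then choose a rational $\gamma\in H_\beta$ near $\beta$ with no zero entries. All three points lie in $S_n$, and $\alpha=\alpha*(\beta*\gamma)$. Any expression for $\gamma$ involves every $e_i$. ∎

Four sources are needed for a result of this kind, because three sources obey an arithmetic restriction.

**Proposition 3.** *In a network with three sources, no weight has a reduced denominator divisible by $5$.*

*Proof.* We use induction over the layers. The affine hull of an agent's inputs is a point, a line, or $A_3$. The first case is immediate, and the last gives $\frac13(1,1,1)$. A line through an input $u$ has a direction $z=(a,b,-a-b)$ with coprime integers $a,b$. Its point of least norm is $u-\langle u,z\rangle z/|z|^2$. Finally, $2|z|^2=(2a+b)^2+3b^2$ is not divisible by $5$, since $-3$ is not a square modulo $5$. ∎

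### 3.2. The Largest Variance at Any Depth

Theorem 1 shows that deep networks can be less accurate than the three-layer limit of $1/4$. We next show that they cannot go much beyond $1/3$.

**Theorem 2.** *Every network with $n\ge4$ sources has final variance at most $\frac{11}{32}=\frac13+\frac1{96}$. This value is attained for $n=4$. For every $n\ge4$, some network has final variance greater than $\frac13+\frac1{756}$.*

The upper bound is already forced at the first agent that is reached by four sources. The proof is in Appendix C. It follows that the constant $1/3$ in Theorem 1 cannot be replaced by any number above $11/32$, even with unrestricted degrees.

### 3.3. Amplification of Biases

Suppose that source $i$ reports $x_i+b_i$, where $|b_i|\le1$ and the other agents are unaware of the bias. The final bias is $\sum\alpha_ib_i$. Let $B_n$ be its supremum over all such biases and all networks with $n$ sources.

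**Corollary 1.** *For $n\ge12$,*
$$
\sqrt{\frac{n-4}3}\le B_n\le\sqrt{\frac{11n}{32}}.
$$

*Proof.* The upper bound follows from Theorem 2 and the Cauchy–Schwarz inequality.

For the lower bound, let $m\in\{n-1,n\}$ be even. Give $m/2$ sources weight $\frac1m+t$ and bias $1$, and another $m/2$ sources weight $\frac1m-t$ and bias $-1$. Any remaining source has weight zero. The final bias is $mt$, and the variance is $\frac1m+mt^2$. Theorem 1 applies to all rational $t>0$ with $mt\le\sqrt{m/3-1}$. ∎

### 3.4. Networks with Four Layers

Arbitrary weights do not require great depth if we allow auxiliary sources and assume a smaller variance.

**Theorem 3.** *Let $\alpha\in A_n$ be rational with $|\alpha|^2\le10^{-3}$. Then a four-layer network with additional sources has final weight vector $(\alpha,0,\dots,0)$. For three layers this statement is false, whatever positive constant replaces $10^{-3}$.*

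Two third-layer agents are made to agree on the desired weights and to give opposite weights to the auxiliary sources. The final agent averages the two. The proof is in Appendix D.

## 4. Conclusion

We examined which estimates can emerge when every agent in a feedforward network reasons optimally. With twelve or more unit-variance measurements, every unbiased rational weighting of variance at most $1/3$ occurs, and none of variance above $11/32$ does. Below the first threshold, Bayesian behavior alone says nothing about the signs or relative sizes of the weights. Such predictions need assumptions about the network, and bounds on its degrees are not enough.

We have not described the attainable vectors with variance between $1/3$ and $11/32$, nor found the exact worst variance for $n\geq5$. We have not estimated the depth needed in Theorem 1. Our constructions also use the symmetry between sources, so unequal variances would require further arguments.

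## Appendix A. Proof of Proposition 1

To **center** a rational affine subspace is to move the origin to its point of least norm, which is rational. This lowers all squared norms on the subspace by the same constant, so it does not change $*$. For $v\neq0$ we write $\iota(v)=v/|v|^2$.

Center $A_4$. The six points $e_i*e_j$ become $\pm\epsilon_1,\pm\epsilon_2,\pm\epsilon_3$, where the $\epsilon_i$ are rational, orthogonal and of equal length. Use them as a basis and rescale the norm so that they are orthonormal. Let $S\subset\mathbb Q^3$ be their closure under $*$, and let $B(R)$ be the closed ball of radius $R$ about $0$. It suffices to show that $S\supseteq\mathbb Q^3\cap B(R)$ for some $R>0$.

We first obtain any finite configuration at some small scale. Encoding arithmetic by geometric constructions is classical and goes back to von Staudt. Bateni et al. (2026, Section 6) use the operation $*$ in the plane, and the fact that it commutes with similarities, to construct the origin.

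**Lemma 1.** *For every finite $X\subset\mathbb Q^3$ there is a rational $\lambda\ne0$ with $\lambda X\subset S$.*

*Proof.* The set $S$ is invariant under signed permutations of the coordinates. Two vectors of equal norm have their midpoint as product, so $S$ is also closed under setting a coordinate to zero.

Let $\Lambda=\{\lambda\ne0:\lambda\epsilon_1\in S\}$. Since $*$ commutes with scaling, $\lambda S\subseteq S$ for $\lambda\in\Lambda$. Thus $\Lambda$ is closed under multiplication, and its ratios form a group $K\subseteq\mathbb Q^\times$ containing $-1$. Put
$$
\tilde S=\bigcup_{\lambda\in\Lambda}\lambda^{-1}S.
$$
Any finite subset of $\tilde S$ lies in a single $\lambda^{-1}S$. The set $\tilde S$ is closed under $*$ and under multiplication by $K$. All coordinates of its points lie in $K_0=K\cup\{0\}$.

Conversely, we claim that $K_0^3\subseteq\tilde S$. For orthogonal nonzero vectors, $\iota(u*v)=\iota(u)+\iota(v)$. Given a nonzero $v\in K_0^3$, the product of the points $v_i^{-1}\epsilon_i$ with $v_i\ne0$ is therefore $v/|v|^2$. A nonzero coordinate of this point shows that $|v|^2\in K$, and so $v\in\tilde S$.

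For $a,b\in K$, the point $(a,0,0)*(b,1,0)\in\tilde S$ is a nonzero multiple of $(1,a-b,0)$. Hence $a-b\in K_0$. So $K_0$ is a field, and must be $\mathbb Q$. Thus $\tilde S=\mathbb Q^3$. ∎

The next lemma refines a lattice while losing only a small part of the radius.

**Lemma 2.** *Let $k$ be prime and $N\ge k^{20}$. If a set $S'$ is closed under $*$ and contains $k\mathbb Z^3\cap B(N)$, then it contains $\mathbb Z^3\cap B(N-96N^{9/10})$.*

*Proof.* For nonzero $a\in\mathbb Z^3\cap B(N)$, the rank-two lattice $L_a=a^\perp\cap\mathbb Z^3$ has covolume at most $N$. By Lagrange–Gauss reduction (Cassels, 1959), it has a basis $z_1,z_2$ that attains its successive minima and satisfies $|z_1||z_2|\le2N$.

Put $\tau=N^{1/5}$, and call $a$ *good* if $|z_2|\le2\tau^4$. If $L_a$ has no nonzero vector of length at most $\tau$, then $a$ is good. Bars will denote residues modulo $k$.

*Step 1. If $0<|a|\le N-28N^{9/10}$, then $a$ is good, or is the product of two good points that are congruent to $a$ and within $28N^{9/10}$ of it.*

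Suppose $a$ is not good. Then $|z_1|<\tau$, and every vector of $L_a$ of length at most $\tau$ is a multiple of $z_1$. So no nonzero integer vector $w$ with $|w|\le\tau$ is orthogonal to both $a$ and $z_1$. Each such $w$ is therefore orthogonal to $a+tkz_1$ for at most one $t$.

There are at most $27\tau^3-1$ such vectors $w$. Hence two integers $t\in[0,28\tau^3]$ avoid all of them. The two points $a+tkz_1$ lie within $28k\tau^4\le28N^{9/10}$ of $a$, and they are good. Their product is $a$, since $z_1\perp a$.

*Step 2. Let $b$ be good, let $\bar b\ne0$, and let $\bar z\neq0$ be orthogonal to $\bar b$. Then $b$ is the product of two integer points that have residue $\bar b+\bar z$ and are within $4N^{9/10}$ of $b$.*

The lattice $L_b$ is a direct summand of $\mathbb Z^3$. Its reduction is thus two-dimensional, and equals $\bar b^\perp$. Using coefficients in $\{0,\dots,k-1\}$ in the reduced basis, lift $\bar z$ to $z\in L_b$ with $|z|\le4k\tau^4$. The points $b+z$ and $b+(1-k)z$ have the required properties, since $4k^2\tau^4\le4N^{9/10}$.

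*Step 3. Every residue reaches $0$ in at most three moves $\bar a\mapsto\bar a+\bar z$ with $\bar z\perp\bar a$.*

If $\langle\bar a,\bar a\rangle=0$, take $\bar z=-\bar a$. Otherwise, for odd $k$, the form on $\bar a^\perp$ is nondegenerate of rank two, so it represents every nonzero element of $\mathbb F_k$. Choosing $\langle\bar z,\bar z\rangle=-\langle\bar a,\bar a\rangle$ leads to the first case. For $k=2$, the chain $(1,1,1)\to(1,0,0)\to(1,1,0)\to0$ covers all residues up to permutation.

By Steps 1 and 2 and induction on $j$, an integer point of norm at most $N-32jN^{9/10}$ lies in $S'$ if its residue reaches $0$ in at most $j$ moves. Taking $j=3$ proves the lemma. ∎

*Proof of Proposition 1.* Let $k_j$ be the least prime factor of $j+1$, and put $q_0=1$ and $q_j=k_1\cdots k_j\ge2^j$. Every positive integer divides some $q_j$. Choose $R$ so large that $(j+1)^{20}\le2^{j-1}R$ for all $j\ge1$, and the numbers
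$$
\delta_j=96\,(2^{j-1}R)^{-1/10}
$$
have sum at most $1/2$. Put $R_0=R$ and $R_j=(1-\delta_j)R_{j-1}$, so that $R_j\ge R/2$.

By Lemma 1, some $S'=\lambda^{-1}S$ contains $\mathbb Z^3\cap B(R)$. Suppose it contains $q_{j-1}^{-1}\mathbb Z^3\cap B(R_{j-1})$. Apply Lemma 2 to $q_jS'$ with $k=k_j$ and $N=q_jR_{j-1}\ge2^{j-1}R$. This shows that $S'$ contains $q_j^{-1}\mathbb Z^3\cap B(R_j)$. By induction $S'\supseteq\mathbb Q^3\cap B(R/2)$, and so $S\supseteq\mathbb Q^3\cap B(|\lambda|R/2)$. ∎

## Appendix B. Proof of Proposition 2

Call a real point $y$ of a rational affine subspace $F$ **interior** if all rational points of $F$ sufficiently near $y$ lie in $S_n$. The next lemma uses the familiar fact that many small projections can turn a vector while hardly shortening it (Aharonov and Vardi, 1980).

**Lemma 3.** *If $\dim F\ge2$ and $y$ is an interior point of $F$, then $F$ is filled to $|y|^2$.*

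*Proof.* Center $F$. We may assume $y\ne0$. Let $w$ be any interior point, and suppose that $w\in H_f$ with $f\notin\{0,w\}$. For rational $g$ near $f$, the hyperplane $H_g$ contains a rational point $w'$ near $w$. The line through $g$ and $w'$ contains a second rational point $w''$ near $w$, and $g=w'*w''\in S_n$. So $f$ is interior.

We may thus turn a nonzero interior point through an angle $\theta<\pi/2$, in any direction, if we multiply its length by $\cos\theta$. Turning through $\varphi$ in $m$ equal steps multiplies the length by $\cos^m(\varphi/m)$, which tends to $1$. Turning forward and back multiplies it by $\cos^2\theta$, which can be any number in $(0,1)$.

Hence every $v$ with $0<|v|<|y|$ is interior. Finally, $0=v*(-v)$ for a small rational $v$. ∎

We use the following facts about nondegenerate rational quadratic forms (Serre, 1973, Chapters II and IV). A form is *isotropic* if it has a nontrivial zero.

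- **(Q1)** A form represents a nonzero rational number over $\mathbb Q$ if it does so over $\mathbb R$ and over every $\mathbb Q_\ell$ (Hasse–Minkowski).
- **(Q2)** A form of rank at least five is isotropic over every $\mathbb Q_\ell$. For odd $\ell$, so is a diagonal form of rank at least three whose coefficients are $\ell$-adic units.
- **(Q3)** Over $\mathbb Q_\ell$, an isotropic form represents every element. A form $Q$ represents $a\ne0$ if and only if $Q-aX^2$ is isotropic. The nonzero squares form an open set.

*Proof of Proposition 2.* Let $O=\{v\in F:|v|^2<c\}$. This is a relatively open set containing $u$, and its rational points lie in $S_n$. Now center $F'$ and work inside it, so that $F$ is an affine hyperplane.

The squared norm on $F'$ is isotropic over every $\mathbb Q_\ell$. If $\dim F'\ge5$, this is (Q2). On $A_5$ the form is $X_1^2+X_2^2+X_3^2+5X_4^2$, in the basis
$$
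\tfrac12(1,1,-1,-1,0),\quad\tfrac12(1,-1,1,-1,0),\quad\tfrac12(1,-1,-1,1,0),\quad\tfrac12(1,1,1,1,-4).
$$
For odd $\ell$, (Q2) applies to its first three terms. Over $\mathbb Q_2$ it has the zero $(\sqrt{-7},1,1,1)$.

Put $f=u*p$. We may assume $f\ne0$, and hence $p\ne0$. Let
$$
\Sigma=\{q:\langle p-q,q\rangle=0\}
$$
be the sphere with diameter $[0,p]$. It contains $f$. We have $f=p$ only if $u\in H_p$, and $f=u$ only if $u\in\Sigma$. Both conditions define nowhere dense subsets of $F$. Since $|u*p|$ is continuous in $u$, we may perturb $u$ and assume $f\ne p,u$. In particular, $f\notin F$.

By Lemma 3, it suffices to find interior points of $F'$ arbitrarily close to $f$.

*Step 1. Every rational $q\in\Sigma$ near $f$ lies in $S_n$.*

The line through $p$ and $q$ meets $F$ in a rational point near $u$, and hence in $O$. The product of this point with $p$ is $q$.

*Step 2. Leaving the sphere.*

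Since $p\in H_f$, we have $H_f\ne F$. Choose $u'\in O\setminus H_f$ near $u$, and put $h=u'*f$. Then $h\ne f$ and $f\in H_h$. Also $h\to u*f=f$ as $u'\to u$.

The hyperplane $H_f$ contains two distinct points $f,p$ of $\Sigma$, so it crosses $\Sigma$ transversally at $f$. The same is true of $H_h$ when $u'$ is close enough to $u$. Fix such a $u'$. For all $g$ near $h$, the set $H_g\cap\Sigma$ is a sphere of positive radius, and its distance from $f$ tends to zero as $g\to h$.

Suppose that $g$ is rational and near $h$, and that $H_g\cap\Sigma$ has a rational point. Stereographic projection from that point shows that its rational points are dense. By Step 1, it contains a point $q\in S_n$ near $f$. The line through $g$ and $q$ is close to the line through $h$ and $f$, which crosses $F$ at $u'$. It therefore meets $O$ in a rational point other than $q$. The product of this point with $q$ is $g$, so $g\in S_n$.

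*Step 3. A condition for a rational point.*

The inversion $\iota$ preserves rationality and maps $H_g\cap\Sigma$ onto
$$
\{y:\langle y,p\rangle=1,\ |y|^2=\langle y,\iota(g)\rangle\}.
$$
Write $y=\frac12\iota(g)+tp+z$ with $z\perp p$. The first equation determines $t$, and the second becomes
$$
|z|^2=\rho(g),\qquad\text{where}\quad\rho(g)=\frac{|\iota(g)|^2}4-\frac{\bigl(1-\frac12\langle\iota(g),p\rangle\bigr)^2}{|p|^2}. \tag{B.1}
$$
For $g$ near $h$ we have $\rho(g)>0$, because the sphere has positive radius.

The form on $p^\perp$ has rank at least three. By (Q2) and (Q3), it represents every element of $\mathbb Q_\ell$ for all $\ell$ outside a finite set $P$ that does not depend on $g$. For $\ell\in P$, the isotropy of $F'$ and (Q3) show that it represents $-|p|^2$. It therefore represents all $\ell$-adic numbers near $-1/|p|^2$.

By (Q1), Eq. (B.1) has a rational solution whenever $g$ is rational and near $h$, and $\iota(g)$ is sufficiently small in $\mathbb Q_\ell$ for each $\ell\in P$.

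*Step 4. Removing the condition.*

Let $g$ be any rational point near $h$. Choose a nonzero rational $w\perp g$. Put $D=2\prod_{\ell\in P}\ell$ and $g_\pm=g\pm D^{-j}w$. As $j\to\infty$, the points $g_\pm$ tend to $g$ in the real topology, while
$$
\iota(g_\pm)=\frac{D^{2j}g\pm D^jw}{D^{2j}|g|^2+|w|^2}
$$
tends to zero $\ell$-adically for every $\ell\in P$. By Steps 2 and 3, both points lie in $S_n$ for large $j$. So does $g=g_+*g_-$. Hence $h$ is interior. ∎

## Appendix C. Proof of Theorem 2

The *ancestors* of an agent are the sources with a path to it. By induction over the layers, an agent with one ancestor has weight vector $e_i$, and an agent with two has weight vector $M_{ij}=(e_i+e_j)/2$.

**Lemma 4.** *If an agent has exactly three ancestors, its weight vector $u$ is a permutation of $T$ or satisfies $|u|^2\le5/14$. Consequently, for each ancestor $i$,*
$$
|u|^2\le\tfrac38,\qquad\tfrac16\le u_i\le\tfrac12,\qquad|u|^2-\tfrac12u_i^2\le\tfrac{11}{32}. \tag{C.1}
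$$

*Proof.* Work in the plane of the three ancestors, and let $T_i$ be the permutation of $T$ with weight $1/2$ on source $i$. Variance does not increase along edges. By induction, we may therefore assume that all inputs are among the nine points $e_i,M_{ij},T_i$. The inputs do not all lie on one side of the triangle, since the agent would then have at most two ancestors.

If their affine hull is a point, it is some $T_i$. If it is the plane, the variance is $1/3$. Otherwise it is one of the following lines:

- a median, which gives variance $1/3$;
- the line through $M_{ij},T_i,M_{ik}$, which gives $T_i$;
- the line through $T_i$ and $e_j$ with $j\ne i$, which gives variance $5/14$;
- the line through $T_i$ and $T_j$, which gives variance $11/32<5/14$.

This proves the first claim. The bounds on $u_i$ follow from $u_i^2+\frac12(1-u_i)^2\le|u|^2\le\frac38$. The last inequality in (C.1) follows from $\frac38-\frac1{32}=\frac{11}{32}$ and $\frac5{14}-\frac1{72}<\frac{11}{32}$. ∎

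*Proof of Theorem 2.* Take an agent with at least four ancestors in the earliest possible layer. Each of its inputs has at most three ancestors. It suffices to find an affine combination of these inputs with variance at most $11/32$.

Suppose that an input $u$ has three ancestors. Some other input $v$ has an ancestor $j$ that $u$ lacks. If $v$ also has three ancestors, then $u$ has an ancestor $i$ that $v$ lacks, and $|u-v|^2\ge u_i^2+v_j^2$. By (C.1),
$$
\Bigl|\frac{u+v}2\Bigr|^2\le\tfrac12\bigl(|u|^2-\tfrac12u_i^2\bigr)+\tfrac12\bigl(|v|^2-\tfrac12v_j^2\bigr)\le\tfrac{11}{32}.
$$
Otherwise $v=e_j$ and $\langle u,v\rangle=0$, or $v=M_{jk}$ and $\langle u,v\rangle\le1/4$. In both cases $|(2u+v)/3|^2\le1/3$.

Now suppose that all inputs are single measurements or means of pairs. If there are no pairs, or if some pair is disjoint from another input, the agent can form the mean of at least three measurements. Otherwise the pairs intersect pairwise and cover at least four sources, so they form a star with at least three edges. Averaging three of them gives $\frac16(3,1,1,1)$, which has variance $1/3$. This proves the upper bound.

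The vector $G$ attains the bound for $n=4$. For any $n\ge4$, substituting $G_{n-3}$ into $Y$ gives an element of $S_n$ with no zero entries. Its variance exceeds
$$
\frac{2345+49/3}{7056}=\frac13+\frac1{756}.\qquad∎
$$

## Appendix D. Proof of Theorem 3

**The auxiliary weights.** Put $r=84\alpha$, so that $|r|^2\le7.056$. Choose a positive integer $q$ such that every $qr_i$ is an even integer.

The *splitting tree* of a positive integer $a$ has root label $a$, and each node with label $b\ge2$ has children labeled $\lfloor b/2\rfloor$ and $\lceil b/2\rceil$. Since $\lfloor b/2\rfloor^2+\lceil b/2\rceil^2\le\frac59b^2$, the squares of all its labels sum to at most $\frac94a^2$.

Take the splitting trees of $2q$ and of each nonzero $|qr_i|$. Let $z$ list the labels of all their nodes, divided by $q$. Append three entries equal to $2$, whose sources we call *hubs*, and $t$ entries equal to $1/q$. Put $u=(r,z,-z)$, and let $N$ be its length. Its entries sum to $84$.

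For $t=0$,
$$
|u|^2\le|r|^2+2\bigl(\tfrac94(|r|^2+4)+12\bigr)<84,
$$
and $q^2(84-|u|^2)$ is an even integer. Increasing $t$ by one adds $2/q^2$ to $|u|^2$, so we can choose $t$ with $|u|^2=84$. Then $y=\mathbf 1-u$ is orthogonal to $u$.

**The second layer.** Let $\mathcal C$ be the family of nonempty sets $I$ of sources with $\sum_{i\in I}y_i=0$. We claim that their indicator vectors span $y^\perp$. Let $\eta$ be orthogonal to all of them. We must show that $\eta$ is a multiple of $y$.

We have $y_i=-1$ at the hubs. So any $k\le3$ non-hub sources whose $u$-values sum to zero, together with any $k$ hubs, form a set in $\mathcal C$. Taking $k=2$ shows that $\eta$ is constant on the hubs. After subtracting a multiple of $y$, we may assume that it vanishes there. Then $\eta$ sums to zero over any set of at most three non-hubs whose $u$-values sum to zero.

Every nonzero value of $u$ on the non-hubs occurs there with both signs. Hence $\eta_i=\phi(qu_i)$ on the non-hubs, for an odd function $\phi$. The triples $b,-\lfloor b/2\rfloor,-\lceil b/2\rceil$ give $\phi(b)=b\phi(1)$ for every tree label $b$. The label $q$ gives a source with $y_i=0$, which forms a set in $\mathcal C$ by itself. So $\phi(q)=0$ and $\eta=0$, proving the claim.

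Introduce one second-layer agent for each set in $\mathcal C$. Every source is used, since $y$ is not a multiple of any $e_i$.

**The last two layers.** The affine hull of these second-layer estimates is $A_N\cap y^\perp$. It contains $u/84$, and all of its points satisfy $\langle v,u\rangle=\langle v,\mathbf 1-y\rangle=1$. A third-layer agent who hears all of them therefore has weight vector $(r,z,-z)/84$.

Repeat the construction on the same sources, with the two auxiliary blocks exchanged. This gives a third-layer agent with weight vector $(r,-z,z)/84$. The two vectors have equal norms, so the final agent takes their midpoint $(\alpha,0,\dots,0)$.

**Three layers.** Let $\alpha=\frac1n(1+\varepsilon,1-\varepsilon,1,\dots,1)$ with rational $0<\varepsilon<1/2$. Its variance $(n+2\varepsilon^2)/n^2$ tends to zero with $n$. Suppose a three-layer network produces $\alpha$, padded with zeros.

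The final estimate has covariance $|\alpha|^2$ with each of its inputs. So the input set $I$ of any second-layer agent satisfies $\sum_{i\in I}\alpha_i=|I||\alpha|^2$. The left side is at most $1$, which forces $|I|\le n$. Multiplying by $n$ shows that
$$
\frac{2|I|\varepsilon^2}{n}-j\varepsilon
$$
is an integer for some $j\in\{0,\pm1\}$. But $0<2|I|\varepsilon^2/n<\varepsilon<1/2$, so this number is nonzero and has absolute value less than one. This is a contradiction. ∎
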